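# Optimal Extensions of Robbins-Siegmund Theorem with Applications to ε-Greedy Linear Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Xie and Zhang proved that an almost supermartingale with a non-summable zero-order term approaches a bounded interval, provided the step sizes are square-summable and the increments grow at most linearly. We determine exactly when this conclusion holds. No growth condition is needed outside a neighborhood of the interval, and for each moment order of the increments we give a necessary and sufficient condition on the step sizes. For polynomial step sizes we obtain the almost sure rate with its best constant, and a time-uniform concentration bound with matching lower bounds. The results transfer to stochastic approximation without any continuity of the transition kernel. In particular, linear $Q$-learning with the ordinary $\epsilon$-greedy policy is stable on every finite irreducible Markov decision process if and only if $1-\epsilon+\epsilon/|\mathcal A|\ge\gamma^2$.

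## 1. Introduction

The theorem of Robbins and Siegmund (1971) turns a one-step drift inequality into almost sure convergence when the zero-order term of the inequality is summable. Algorithms such as linear $Q$-learning need not settle at a point, and their zero-order term is as large as the step size. Liu, Xie and Zhang (2026a), cited below as LXZ, showed that such processes still approach a bounded set under extra hypotheses on the steps and the increments. They left open which hypotheses are minimal. This paper answers that question and makes two contributions.

(i) We characterize the step sizes that guarantee convergence to the bounded set, assuming control of the increments only near that set (Theorem 3). We then find the optimal almost sure rate and concentration bound (Theorems 6, 7 and 9).

(ii) We transfer these results to stochastic approximation under a weaker hypothesis than that of LXZ (Theorem 10). This gives the exact range of exploration rates for which $\epsilon$-greedy linear $Q$-learning is always stable (Theorem 12).

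Concerning (i), the closest works besides LXZ study convergence to a point. Nguyen et al. (2026) show that $p$-th power summable steps suffice for noise with $p$ moments. For bounded noise, the classical sufficient condition is $\sum_n e^{-c/T_n}<\infty$ for all $c>0$ (Benaïm, 1999; Kushner and Yin, 2003). Our condition is strictly weaker, and it is necessary. The strongest concentration bounds we know for multiplicative Markovian noise are those of Agrawal, Maguluri and Zubeldia (2026). They leave open whether their $\ln n$ can be replaced by $\ln\ln n$, and at which step-size exponent the tails become Pareto. Section 5 answers both questions.

Concerning (ii), Meyn (2024), Liu, Xie and Zhang (2025), Mehta and Meyn (2026) and LXZ prove stability of linear $Q$-learning under the tamed Gibbs policy, a Lipschitz substitute for $\epsilon$-greedy exploration. We know of no earlier general stability theorem for the iterates under the $\epsilon$-greedy policy itself.

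## 2. Background

All processes are adapted to a filtration $\{\mathcal F_n\}$, we write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$, and $z_n$ is always non-negative.

**Lemma 1 (Robbins and Siegmund, 1971).** *Let $a_n,x_n,y_n\ge0$ and $\mathbb E_nz_{n+1}\le(1+a_n)z_n+x_n-y_n$. If $\sum(a_n+x_n)<\infty$ a.s., then a.s. $z_n$ converges and $\sum y_n<\infty$.*

Unless stated otherwise, the steps $T_n\in(0,1)$ are deterministic, $T_n\to0$ and $\sum T_n=\infty$. We study
$$\mathbb E_nz_{n+1}\le(1-\alpha T_n)z_n+\xi T_n+\beta\,(T_n^{3/2}+T_n^2z_n),\tag{1}$$
with $\alpha>0$ and $\xi,\beta\ge0$. The last term is a perturbation needed in Section 5. Put $b=\xi/\alpha$, and let $u_n=(z_n-b)^+$ be the distance from $z_n$ to $[0,b]$. The main theorem of LXZ uses the growth condition
$$|z_{n+1}-z_n|\le BT_n(1+z_n).\tag{G}$$

**Lemma 2 (LXZ, Section 3).** *Assume (1) with $\beta=0$, (G), and $\sum T_n^2<\infty$. Then $u_n\to0$ a.s.*

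For $T_n\asymp n^{-\nu}$ with $1/2<\nu<1$, LXZ also get $u_n=o(n^{-\eta})$ for $\eta<\nu-1/2$. Their concentration bound requires $\nu=1$, and it bounds $nu_n^2$ by an unspecified power of $\ln(n/\delta)$.

We use five standard facts. In (F1) and (F2), $M_n$ denotes the partial sums of a martingale difference sequence.

* **(F1)** (Hoeffding–Azuma) If the $k$-th difference lies in a predictable interval of deterministic length $2c_k$, then $\Pr(\max_nM_n\ge x)\le\exp(-x^2/(2\sum c_k^2))$.
* **(F2)** (Freedman, 1975) If the differences are bounded by $c$ and their conditional variances sum to at most $v$, then $\Pr(\max_nM_n\ge x)\le(ev/(cx))^{x/c}$.
* **(F3)** (Rio, 2009) If $p\ge2$ and $\mathbb E[D\mid X]=0$, then $\|X+D\|_p^2\le\|X\|_p^2+(p-1)\|D\|_p^2$.
* **(F4)** (Kolmogorov; see Stout, 1974, Theorem 5.2.2) For each $\eta>0$ there are $y_0,c_0>0$ with the following property. If $S$ has variance one and is a sum of independent centered variables bounded by $c$, then $\Pr(S>y)\ge e^{-(1+\eta)y^2/2}$ for $y_0\le y\le c_0/c$.
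* **(F5)** If $y_{n+1}\le(1-\theta_nT_n)y_n+\psi_nT_n$ with $\theta_n\to\theta>0$ and $\psi_n\to\psi$, then $\limsup y_n\le\psi/\theta$. If equality holds, then $y_n\to\psi/\theta$.

For (F5), note that $y_{n+1}-\ell\le(1-\theta_nT_n)(y_n-\ell)$ eventually, for every $\ell>\psi/\theta$.

**Notations.** Let $\tau_n=\sum_{k<n}T_k$. The *blocks* $I_j=\{n:j\le\tau_n<j+1\}$, $j\ge0$, are finite nonempty intervals. Their masses $\sum_{I_j}T_n$ are below $2$ and tend to $1$. Fix $n_*\ge1$ with $\alpha T_n\le1/2$ for $n\ge n_*$, and let $\Pi_{m,n}=\prod_{k=m}^{n-1}(1-\alpha T_k)$. For $n\ge m\ge n_*$,
$$e^{-2\alpha(\tau_n-\tau_m)}\le\Pi_{m,n}\le e^{-\alpha(\tau_n-\tau_m)}.$$
The $\zeta_n$ are independent uniform signs. The letters $K,c$ denote positive deterministic constants that may change from line to line.

## 3. Asymptotic Extensions of Robbins-Siegmund Theorem

Let $N_j(\epsilon)$ be the least number of steps in $I_j$ whose sum is at least $\epsilon$, or $\infty$ if there is no such set of steps. Consider the conditions
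$$(C_p)\quad\sum_nT_n^p<\infty\quad(1<p<\infty),\qquad\qquad(C_\infty)\quad\sum_je^{-N_j(\epsilon)}<\infty\ \text{ for every }\epsilon>0.$$
The following example shows why $(C_\infty)$ is needed.

**Example 1 (Non-convergence with bounded increments).** Let $0<s\le\xi$. Set $v_n=0$ for $n\le n_*$, and thereafter
$$v_{n+1}=(1-\alpha T_n)v_n+sT_n\zeta_{n+1}.\tag{2}$$
Then $z_n=b+v_n$ is non-negative and bounded, satisfies (1) with $\beta=0$, and has $|z_{n+1}-z_n|\le2sT_n$. If $(C_\infty)$ fails, then $\limsup u_n>0$ a.s.

*Proof.* Induction gives $|v_n|\le s/\alpha\le b$, which proves the first claims. Suppose $\sum_je^{-N_j(\epsilon)}=\infty$. For a block $I_j=[m,n)$ with $m\ge n_*$,
$$v_n-\Pi_{m,n}v_m=s\sum_{k\in I_j}T_k\Pi_{k+1,n}\zeta_{k+1}.$$
With probability at least $2^{-N_j(\epsilon)-1}$, all signs in a set attaining $N_j(\epsilon)$ are positive and the other terms have a non-negative sum. The right side is then at least $s\epsilon e^{-4\alpha}$. These events are independent, so infinitely many occur, and $v_n\not\to0$ a.s.

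By the zero-one law, $\limsup v_n$ and $\liminf v_n$ are constants. By symmetry they are opposite. Hence $\limsup v_n>0$. ∎

Our main theorem shows that this is the only obstruction. We replace (G) by a local condition: for some $\sigma,r>0$,
$$(L_p)\qquad\mathbb E_n|z_{n+1}-z_n|^p\le(\sigma T_n)^p\quad\text{on }\{z_n\le b+r\}.$$
Condition $(L_\infty)$ means that $|z_{n+1}-z_n|\le\sigma T_n$ on the same event.

**Theorem 3.** *Let $p\in(1,\infty]$.*

*(a) If $(C_p)$ holds, then $u_n\to0$ a.s. for every process satisfying (1) and $(L_p)$.*

*(b) If $(C_p)$ fails and $\xi>0$, then $\limsup u_n>0$ a.s. for some process satisfying $(L_p)$ and (1) with $\beta=0$. For $p=\infty$, the process can be chosen to satisfy (G) with any prescribed $B>0$.*

Nothing is assumed about the increments when $z_n>b+r$, and $r$ may be arbitrarily small. This settles the question of LXZ about weaker growth conditions. Condition (G) implies $(L_\infty)$, and the next result shows how much weaker $(C_\infty)$ is than square-summability.

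**Proposition 4.** *Condition $(C_\infty)$ holds if $\sum_ne^{-c/T_n}<\infty$ for every $c>0$, and in particular if $\sum T_n^q<\infty$ for some $q$. The converse is false. For nonincreasing steps, $(C_\infty)$ is equivalent to $T_n\ln n\to0$.*

We deduce Theorem 3 from a version with random coefficients. Define
$$J_n=\mathbf 1\{z_n\le b+r\},\qquad D_{n+1}=J_n(z_{n+1}-\mathbb E_nz_{n+1}),\qquad\omega_j=\max_{m,n\in I_j}\Big|\sum_{k=m}^nD_{k+1}\Big|.$$

**Theorem 5.** *Let $\alpha,r>0$ and $b\ge0$. Let $a_n\ge0$ and $T_n\in[0,1]$ be adapted, with the blocks defined pathwise. Suppose that*

*(A1) $\sum a_n<\infty$ and $\sum T_n=\infty$ a.s.;*

*(A2) $J_n|z_{n+1}-z_n|\to0$ and $\omega_j\to0$ a.s.;*

*(A3) beyond some deterministic index, $\mathbb E_nz_{n+1}\le(1+a_n)z_n-\alpha T_n(z_n-b)$ on $\{z_n>b\}$.*

*Then $\limsup z_n\le b$ a.s.*

Proposition 4 and Theorem 5 are proved in Appendix A. Theorem 5 contains the second, general theorem in Section 3 of LXZ. There the drift coefficient is $c_n$, and the increments are at most $b_n(1+z_n)$ with $\sum b_n^2<\infty$. Thus $\sum D_{n+1}$ converges a.s., and we may take $\alpha=1$ and $T_n=\min(c_n,1)$.

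*Proof of Theorem 3.* (a) For each $b'\in(b,b+r)$, inequality (1) implies (A3) with $a_n=0$ and with $(\alpha/2,\,b',\,b+r-b')$ in place of $(\alpha,b,r)$. This substitution leaves $J_n$ unchanged, so it suffices to check (A2). Its first half is immediate for $p=\infty$. For $p<\infty$ it follows from $\sum\mathbb E[J_n|z_{n+1}-z_n|^p]<\infty$. It remains to show $\omega_j\to0$.

**(1) When $p=\infty$.** Fix $\epsilon\in(0,1)$. For large $j$, the number $N=N_j(\epsilon)$ is finite and at least $2$. Remove the $N-1$ largest steps from $I_j$. Their sum is below $\epsilon$, so they contribute at most $2\sigma\epsilon$ to $\omega_j$.

Each remaining step is at most $\epsilon/(N-1)$, so the remaining squares sum to at most $2\epsilon/(N-1)$. By (F1), the partial sums of the remaining $D_{k+1}$ reach $2\sigma\sqrt\epsilon$ in absolute value with probability at most $2e^{1-N}$. The Borel–Cantelli lemma gives $\limsup\omega_j\le2\sigma\epsilon+4\sigma\sqrt\epsilon$. Let $\epsilon\downarrow0$.

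**(2) When $p<\infty$.** We have $\mathbb E_n|D_{n+1}|^p\le(2\sigma T_n)^p$. Fix $\eta>0$, and let $D'_{n+1}$ be $D_{n+1}\mathbf 1\{|D_{n+1}|\le\eta\}$ minus its conditional mean. Then
$$\sum_n\mathbb E|D_{n+1}-D'_{n+1}|\le2\eta^{1-p}\sum_n(2\sigma T_n)^p<\infty,$$
so replacing $D$ by $D'$ does not change $\limsup\omega_j$.

Let $\pi_j=\sum_{I_j}T_n^p$ and $q=\max(1,p-1)$. The conditional variances of $D'$ over $I_j$ sum to at most $K\pi_j^{1/q}$. For $p\le2$, each variance is at most $\eta^{2-p}(2\sigma T_n)^p$. For $p>2$, each is at most $4\sigma^2T_n^2$, and Hölder's inequality gives $\sum_{I_j}T_n^2\le2\pi_j^{1/(p-1)}$.

By (F2) with $c=2\eta$, the partial sums over $I_j$ reach $2\eta q$ in absolute value with probability at most $K\pi_j$. This is summable, so $\limsup\omega_j\le4\eta q$. Let $\eta\downarrow0$.

(b) For $p=\infty$, use Example 1 with $s=\min(\xi,B/2)$. For $p<\infty$, replace the noise in (2) by $\xi(\mathbf 1_{E_n}-T_n^p)$, where the events $E_n$ are independent and $\Pr(E_n)=T_n^p$. Then $v_{n+1}\ge(1-\alpha T_n)v_n-\xi T_n^p$. Hence $v_n\ge-b$, and $\liminf v_n\ge0$ by (F5). The process $b+v_n$ satisfies (1), and it satisfies $(L_p)$ with $r=1$ and $\sigma=\alpha(b+1)+2\xi$. Infinitely many $E_n$ occur, so $\limsup v_n\ge\xi$. ∎

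## 4. Nonasymptotic Extensions of Robbins-Siegmund Theorem

We turn to rates. The proofs for this section are in Appendix B.

**Assumption LR.** $T_n=C(n+n_0)^{-\nu}$, with $C,n_0>0$ and $\nu\in(0,1]$.

Let $\alpha_*=\alpha$ if $\nu<1$, and $\alpha_*=\alpha-1/(2C)$ if $\nu=1$. In these two cases $\ln\tau_n$ is asymptotic to $(1-\nu)\ln n$ and to $\ln\ln n$, respectively.

**Theorem 6 (Almost sure rate).** *Assume (1), $(L_\infty)$, LR and $\alpha_*>0$. Then*
$$\limsup_{n\to\infty}\frac{u_n}{\sqrt{T_n\ln\tau_n}}\le\frac{\sigma}{\sqrt{\alpha_*}}\quad\text{a.s.}$$
*If $\xi>0$, no smaller constant is valid for all such processes, even when $\beta=0$.*

For bounds at finite times we return to (G), and we assume that $z_0$ is bounded by a constant. Then
$$1+z_n\le Ke^{B\tau_n}.\tag{3}$$
When $\nu=1$, let $\chi\ge0$ be any exponent with $z_n\le Kn^\chi$ for all $n\ge1$. By (3), $\chi=BC$ is always allowed. Also fix $a\in(0,\alpha C]$ with $a\ne1/2$. Define
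$$\Psi(n,L)=\begin{cases}\sqrt{L/n}+L^{\chi}(L/n)^a,&\nu=1,\\[2pt]\sqrt{T_nL}\,\exp(\kappa T_nL),&\nu<1.\end{cases}$$

**Theorem 7 (Concentration).** *Assume (1), (G) and LR. There are constants $K,\kappa$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$u_n\le K\,\Psi\big(n,\ \ln(1/\delta)+2\ln(\tau_n+3)\big)\qquad\text{for all }n\ge1.$$

When $\alpha_*>0$, the leading term as $n\to\infty$ is therefore sub-Gaussian. The heavy tail caused by multiplicative noise enters only at lower order.

**Corollary 8.** *Under the assumptions of Theorem 7 the following hold.*

*(a) If $\alpha_*>0$, then $\|u_n\|_p=O(\sqrt{T_n})$ for every $p<\infty$.*

*(b) If $\nu<1$, then with probability at least $1-\delta$,*
$$\sup_{n\ge1}\frac{u_n}{\sqrt{T_n\ln(\tau_n+3)}}\le K\exp\big(K\ln^{1-\nu}(1/\delta)\big).$$

The function $\Psi$ has the correct dependence on $n$ and $L$ jointly.

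**Theorem 9 (Lower bound).** *Assume LR, $\xi>0$, $B>\alpha$ and $BT_0\le1/2$. Take $\chi=BC$ and $a=\alpha C$ in $\Psi$. There are $c,\kappa>0$ with the following property. Whenever $3\le L\le n$, some process with $z_0=b+1$ satisfies (G), satisfies (1) with $\beta=0$, and has*
$$\Pr\big(u_n\ge c\,\Psi(n,L)\big)\ge e^{-L}.$$

Thus, apart from the borderline case $\nu=1$, $\alpha C=1/2$, only the constants $K$ and $\kappa$ in Theorem 7 can be improved in this range. For $L>n$, the deterministic bound (3) takes over. Theorem 6 shows that the term $\ln\tau_n$ is needed when $\alpha_*>0$. Taking $L=n$ shows that the exponent $1-\nu$ in Corollary 8(b) is optimal.

## 5. Stochastic Approximation

Consider
$$w_{t+1}=w_t+T_tH_{t+1}\in\mathbb R^d,\tag{SA}$$
where $\|w_0\|$ is bounded by a constant, $T_t$ is nonincreasing and $H_{t+1}$ is $\mathcal F_{t+1}$-measurable. The norm comes from an inner product. Let $Y_t$ be an adapted process in any measurable space.

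**Assumption 5.1.** We have $\|H_{t+1}\|\le K(1+\|w_t\|)$. The function $V:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient, and $\|w\|^2/K\le V(w)\le K\|w\|^2$.

**Assumption 5.2.** There are $\alpha>0$, $R\ge0$ and a measurable function $g$ with $g(0,y)=0$ such that
$$|g(w,y)-g(w',y)|\le K(1+\|w\|+\|w'\|)\|w-w'\|,\tag{4}$$
$$\mathbb E_t\big[\langle\nabla V(w_t),H_{t+1}\rangle+g(w_t,Y_{t+1})\big]-g(w_t,Y_t)\le-\alpha\big(V(w_t)-R^2\big).\tag{5}$$

Solutions of a Poisson equation are the classical source of such functions $g$. Since (5) is only an inequality, one function can serve many transition kernels at once. This will let us treat discontinuous policies.

Put $\Delta_t=(\sqrt{V(w_t)}-R)^+$. For $V=\|\cdot\|^2$, this is the distance from $w_t$ to the ball of radius $R$. Let $\bar\alpha=\alpha$ if $R>0$, and $\bar\alpha=\alpha/2$ if $R=0$.

**Theorem 10.** *Let Assumptions 5.1 and 5.2 hold.*

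*(a) If $T_t\ln t\to0$, then $\Delta_t\to0$ a.s.*

*(b) Under LR, Theorem 7 and Corollary 8 hold for $\Delta_t$, with $\bar\alpha$ in place of $\alpha$ and with some $\chi$. When $R=0$, any $\chi\ge0$ with $\|w_t\|\le Kt^\chi$ for all $t\ge1$ is allowed.*

*(c) Under LR, if $\nu<1$ or $\bar\alpha C>1/2$, then $\limsup\Delta_t/\sqrt{T_t\ln\tau_t}\le K$ a.s.*

**Proposition 11.** *Let Assumption 5.1 hold, with $H_{t+1}=H(w_t,Y_{t+1})+\Xi_{t+1}$, where each $H(\cdot,y)$ is Lipschitz and $\mathbb E_t\Xi_{t+1}=0$. Let $Y_t$ take values in a finite set, with $\Pr(Y_{t+1}=\cdot\mid\mathcal F_t)=P_{w_t}(Y_t,\cdot)$. Suppose that every matrix in the closure of $\{P_w\}$ is irreducible, and that*
$$\|P_w-P_{w'}\|\le\frac{K\|w-w'\|}{1+\|w\|+\|w'\|}.$$
*Let $h(w)$ be the stationary mean of $H(w,\cdot)$ under $P_w$. If $\langle\nabla V(w),h(w)\rangle\le-\alpha(V(w)-R^2)$ for all $w$, then Assumption 5.2 holds with the same $\alpha$ and $R$.*

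Both results are proved in Appendix C. The assumptions of LXZ are a special case of Proposition 11. Their drift condition $\langle w,h(w)\rangle\le-C_1\|w\|^2+C_2$ corresponds to $V=\|\cdot\|^2$, $\alpha=2C_1$ and $R^2=C_2/C_1$. Table 1 compares the conclusions.

| | LXZ | Theorem 10 |
|---|---|---|
| Polynomial steps | $\nu\in(2/3,1]$ | $\nu\in(0,1]$ |
| Radius of the ball | unspecified | $\sqrt{C_2/C_1}$ |
| A.s. rate, $\nu<1$ | $t^{-\eta}$ for $\eta<3\nu/4-1/2$ | $t^{-\nu/2}\sqrt{\ln t}$ |
| A.s. rate, $\nu=1$ | slower than every power | $\sqrt{\ln\ln t/t}$ |
| Concentration and $L^p$ rates | slower than every power, for special steps | $t^{-\nu/2}$, up to the logarithm in Theorem 7 |

*Table 1. Conclusions under the assumptions of LXZ. For $\nu=1$ the last column assumes $\bar\alpha C>1/2$. For smaller $C$, Theorem 10(b) still gives polynomial rates.*

The radius, the step-size condition and the order of the almost sure rate cannot be improved. To see this, take $d=1$, $V(w)=w^2$ and $H_{t+1}=R-w_t+\zeta_{t+1}$. Then (5) holds with $g=0$ and $\alpha=1$, and $w_t-R$ follows the recursion (2). The proofs of Example 1 and Theorem 6 give the three claims.

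**Remark (Improvement over Agrawal et al., 2026).** With $R=0$ and a fixed kernel, Proposition 11 covers the bounded-noise model of Agrawal et al. for Lipschitz operators and Lyapunov functions with Lipschitz gradient. Consider their general case, in which the random operator may expand, and write $L=\ln(1/\delta)$.

For $\nu=1$, their Theorem 2.1 bounds the squared error by a multiple of $(1+L)^{2\chi}(1+L+\ln t)/t$. Our leading term is $(L+\ln\ln t)/t$, which closes the gap noted in their Remark 3.

For $\nu<1$, their Theorem 2.2 has a factor $\exp(L^\theta)$ with $\theta>(1-\nu)/\nu$. Ours is $\exp(KL^{1-\nu})$. Their Remark 4 asks at which $\nu\le1/2$ the tail becomes Pareto. By Theorem 10(b), it is lighter than every Pareto tail for all $\nu>0$.

## 6. Applications in Reinforcement Learning

**Problem Setup.** Take a Markov decision process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, transitions $P(s'|s,a)$, rewards $r(s,a)$, discount $\gamma\in[0,1)$ and features $x(s,a)\in\mathbb R^d$. We use the Euclidean norm and write
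$$q_w(s,a)=x(s,a)^\top w,\qquad M_w(s)=\max_aq_w(s,a),\qquad\bar x=\max_{s,a}\|x(s,a)\|,\qquad\bar r=\max_{s,a}|r(s,a)|.$$
Linear $Q$-learning is (SA) with
$$H_{t+1}=\big(r(S_t,A_t)+\gamma M_{w_t}(S_{t+1})-q_{w_t}(S_t,A_t)\big)\,x(S_t,A_t).$$
Here $\mathcal F_t$ is the history up to $S_t$, before $A_t$ is drawn.

**Assumption 6.1.** The state transition matrix $\bar P$ of the uniform policy is irreducible, and the features span $\mathbb R^d$.

**Assumption 6.2.** Given $\mathcal F_t$, the action $A_t$ has law $\epsilon\,\mathrm{Unif}(\mathcal A)+(1-\epsilon)\pi_t$. Here $\epsilon\in(0,1)$, and $\pi_t$ is any $\mathcal F_t$-measurable distribution such that, for constants $\eta,\eta'\ge0$,
$$M_{w_t}(S_t)-\sum_a\pi_t(a)q_{w_t}(S_t,a)\le\eta\|w_t\|+\eta'.\tag{6}$$

The $\epsilon$-greedy policy, with any rule for ties, has $\eta=\eta'=0$. Define $\rho=1-\epsilon+\epsilon/|\mathcal A|$ and
$$f_w(s)=\frac1{|\mathcal A|}\sum_{a,s'}P(s'|s,a)\big(q_w(s,a)-\gamma M_w(s')\big)^2,$$
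$$U_w=\sum_{k\ge0}\epsilon^{k+1}\bar P^kf_w,\qquad\lambda=(1-\epsilon)\min_{s,\ \|w\|=1}U_w(s).$$

**Theorem 12 (Stability threshold for linear $Q$-learning).**

*(a) Let Assumptions 6.1 and 6.2 hold. Then $\lambda>0$. If $\rho\ge\gamma^2$ and $\eta\le\lambda/(8\bar x)$, then Theorem 10 applies with*
$$V=\|\cdot\|^2,\qquad\alpha=\lambda/2,\qquad R=\sqrt8\,\bar x(\bar r+\eta')/\lambda.$$

*(b) If $\rho<\gamma^2$, there is an MDP with $|\mathcal A|$ actions and $d=1$, satisfying Assumption 6.1, on which $\epsilon$-greedy linear $Q$-learning has $w_t\to\infty$ a.s. This holds for every $w_0>0$ and every nonincreasing step sequence.*

In particular, every $\epsilon\in(0,1)$ with $\epsilon\le1-\gamma^2$ is safe. The range obtained by Meyn (2024) has length of order $(1-\gamma)^2$ as $\gamma\to1$.

Softmax, sparsemax and Gaussian-perturbed greedy selection at inverse temperature $\vartheta$ make the left side of (6) at most $\ln|\mathcal A|/\vartheta$, $1/(2\vartheta)$ and $\sqrt{2\ln|\mathcal A|}/\vartheta$, respectively. In each case, compare the objective that the rule maximizes with its value at a greedy action. Part (a) therefore covers every fixed $\vartheta>0$, and also $\vartheta=\vartheta_0/\max(1,\|w\|)$ for large $\vartheta_0$. This proves the conjecture about the last two rules in Section 6 of LXZ.

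*Proof.* (a) For $w\ne0$, choose $(s,a)$ maximizing $|q_w(s,a)|$. For every $s'$,
$$|q_w(s,a)-\gamma M_w(s')|\ge(1-\gamma)|q_w(s,a)|>0.$$
So $f_w(s)>0$, and by irreducibility $U_w>0$ at every state. Continuity gives $\lambda>0$, and homogeneity gives $(1-\epsilon)U_w\ge\lambda\|w\|^2$.

Take $Y_t=S_t$ and $g(w,s)=-\gamma^2M_w(s)^2-U_w(s)$. This is a finite linear combination of squares of Lipschitz functions vanishing at $0$, so (4) holds. Assumption 5.1 is clear.

Write $w=w_t$, $q=q_w(S_t,A_t)$, $M=M_w(S_t)$ and $M'=M_w(S_{t+1})$. Expanding the square shows that
$$2\langle w,H_{t+1}\rangle=2r(S_t,A_t)q+\gamma^2M'^2-q^2-(q-\gamma M')^2.\tag{7}$$
Split the law of $A_t$ into its two components and use $U_w=\epsilon(f_w+\bar PU_w)$. This gives
$$\mathbb E_t\big[(q-\gamma M')^2+U_w(S_{t+1})\big]\ge\epsilon(f_w+\bar PU_w)(S_t)+(1-\epsilon)\min_sU_w(s)\ge U_w(S_t)+\lambda\|w\|^2.\tag{8}$$
The uniform component contributes at least $\epsilon M^2/|\mathcal A|$ to $\mathbb E_tq^2$. For the other component, use $q^2\ge M^2-2|M|(M-q)$ and (6). Hence
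$$\mathbb E_tq^2\ge\rho M^2-2\bar x\|w\|(\eta\|w\|+\eta').\tag{9}$$
By (7)–(9), the left side of (5) is at most
$$(\gamma^2-\rho)M^2-(\lambda-2\bar x\eta)\|w\|^2+2\bar x(\bar r+\eta')\|w\|\le-\frac\lambda2\|w\|^2+\frac{4\bar x^2(\bar r+\eta')^2}{\lambda}.$$
This is (5) with the stated $\alpha$ and $R$.

(b) Note that $|\mathcal A|\ge2$. Choose $N$ with $N(\gamma/\sqrt\rho-1)>1$. Let $\mathcal S=\{0,\dots,N\}$, and let all rewards vanish. Action $1$ has feature $x(s,1)=\rho^{(N-s)/2}$. It leads from $s<N$ to $s+1$, and from $N$ to $0$. Every other action has feature $0$ and leads to state $0$. Assumption 6.1 holds.

While $w_t>0$, action $1$ is the unique greedy action, and
$$w_{t+1}=w_t(1+T_tF_t),\qquad F_t=x(S_t,A_t)\big(\gamma x(S_{t+1},1)-x(S_t,A_t)\big)\in[-1,1].$$
So $w_t$ stays positive, and $(S_t,A_t)$ is an irreducible time-homogeneous Markov chain. Its stationary state distribution is $\mu(s)=\mu(0)\rho^s$. The stationary mean of $F_t$ satisfies
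$$\bar F\ge\mu(0)\Big(\sum_{s<N}\rho^{s+1}\rho^{N-s}(\gamma/\sqrt\rho-1)-\rho^{N+1}\Big)>0.$$
The ergodic theorem and summation by parts give $\tau_t^{-1}\sum_{k<t}T_kF_k\to\bar F$ a.s. Since $\sum_{k<t}T_k^2=o(\tau_t)$, we get $\tau_t^{-1}\ln w_t\to\bar F>0$. ∎

## 7. Related Work

**Learning rates.** Condition (A2) is a localized form of the noise condition of Kushner and Clark (1978). Combining such a condition with recurrence is a classical idea (Kushner and Yin, 2003). Wang, Chong and Kulkarni (1996) give necessary and sufficient conditions on a realized noise path, whereas $(C_\infty)$ concerns the steps alone. Its form recalls Prokhorov's block criterion for the strong law of large numbers. Treating the largest coefficients separately follows Montgomery-Smith (1990), as does the grouping argument in Appendix B.3. The truncation for finite $p$ is that of Fuk and Nagaev.

**Convergence rates.** Laws of the iterated logarithm near a stable point are classical (Pelletier, 1998; Koval and Schwabe, 2003). Pham, Rinaldo and Sarkar (2025) obtain time-uniform bounds of iterated-logarithm order for almost supermartingales tending to zero. Their general theorem needs a small initial value and steps that depend on $\delta$. Chen, Maguluri and Zubeldia (2025) established Weibull-type tails under multiplicative noise, and Appendix B.3 uses their idea of a run of expanding steps. Moment recursions based on (F3) appear in Huang et al. (2022) and Durmus et al. (2021). Poisson corrections go back at least to Benveniste, Métivier and Priouret (1990). Liu, Xie and Zhang (2026b) and Agrawal et al. (2026) use them to obtain rates of convergence to a point.

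**Linear $Q$-learning.** The insight that nearly greedy behavior creates an inward drift is due to Meyn (2024), who also analyzes the $\epsilon$-greedy mean flow. Melo, Meyn and Ribeiro (2008) and Chen et al. (2022) assume a comparison between the stationary means of $q^2$ and $\gamma^2M^2$ under a fixed policy. Inequality (9) is a one-step version of that comparison. Together with (8), it removes the need for stationary distributions.

## 8. Conclusion

Convergence to a bounded set in (1) depends on the increments near that set and on an explicit condition on the steps. The resulting rates are optimal in the worst case over the classes considered. We have not optimized the constants in Theorem 7 or the radius in Theorem 12. Theorem 12 gives stability, and it does not describe the motion of the iterates inside the limiting ball.

## Appendix A. Proof of Section 3

### A.1 Proof of Proposition 4

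The first claim follows from $N_j(\epsilon)\ge\epsilon/\max_{I_j}T_n$.

To see that the converse fails, let each late block $I_j$ have mass one and consist of one step $1/\ln\ln j$ and $j$ equal steps. Then $N_j(\epsilon)\ge\epsilon j/2$ eventually, while $\sum_ne^{-c/T_n}=\infty$ for every $c$.

If $T_n\ln n\to0$, the first claim gives $(C_\infty)$. Conversely, let $T_n$ be nonincreasing and satisfy $(C_\infty)$. Put $m_j=\min I_j$. For $\epsilon<1$ and large $j$, we have $N_j(\epsilon)\le1+\epsilon/T_{m_{j+1}}$. So the nonincreasing sequence $e^{-\epsilon/T_{m_j}}$ is summable, and is therefore $o(1/j)$. As $\epsilon$ is arbitrary, $T_n\ln\tau_n\to0$. Finally $\tau_n\ge nT_n$, so
$$T_n\ln n\le T_n\ln\tau_n+T_n\ln(1/T_n)\to0.\qquad∎$$

### A.2 Proof of Theorem 5

Fix $\epsilon\in(0,r/3)$. For large $m$, let $\varsigma=\inf\{n\ge m:z_n\le b+\epsilon\}$. By (A3), for $n\ge m$,
$$\mathbb E_nz_{(n+1)\wedge\varsigma}\le(1+a_n)z_{n\wedge\varsigma}-\alpha\epsilon T_n\mathbf 1\{n<\varsigma\}.$$
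Lemma 1 gives $\sum_{m\le n<\varsigma}T_n<\infty$, so $\varsigma<\infty$. Thus, almost surely, $z_n\le b+\epsilon$ infinitely often.

Take such a path on which (A1) and (A2) hold, and suppose that $z_n>b+3\epsilon$ infinitely often. Then there are arbitrarily large $m<n$ with
$$z_m\le b+\epsilon,\qquad z_n>b+3\epsilon,\qquad b+\epsilon<z_k\le b+3\epsilon\quad(m<k<n).$$
For large $m$, (A2) gives $z_{m+1}\le b+2\epsilon$. Let $s=\sum_{m<k<n}T_k$. These indices have $J_k=1$ and meet at most $s+2$ blocks. Summing (A3) over them yields
$$\epsilon<z_n-z_{m+1}\le(b+r)\sum_{k>m}a_k-\alpha\epsilon s+(s+2)\sup_{j\ge\lfloor\tau_m\rfloor}\omega_j.$$
For large $m$, the right side is below $\epsilon$ whatever the value of $s\ge0$. This contradiction gives $\limsup z_n\le b+3\epsilon$. Let $\epsilon\downarrow0$. ∎

## Appendix B. Proof of Section 4

### B.1 Proof of Theorem 6

**Upper bound.** Under LR,
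$$T_n/T_{n+1}=1+\big(2(\alpha-\alpha_*)+o(1)\big)T_n.$$
Let $X_{n_*}=0$ and $X_{n+1}=(1-\alpha T_n)X_n+D_{n+1}$. By Theorem 3, a.s. $J_n=1$ eventually. From then on, $y_n=(z_n-b-X_n)/\sqrt{T_n}$ satisfies
$$y_{n+1}\le\big(1-(\alpha_*+o(1))T_n\big)y_n+(\beta+o(1))T_n.$$
By (F5), $z_n-b\le X_n+O(\sqrt{T_n})$. It remains to bound $X_n$.

Write $\Pi_n=\Pi_{n_*,n}$, $M_n=X_n/\Pi_n$ and $W_n=\sum_{k=n_*}^{n-1}T_k^2/\Pi_{k+1}^2$. The sequence $y'_n=\Pi_n^2W_n/T_n$ satisfies
$$y'_{n+1}=\big(1-(2\alpha_*+o(1))T_n\big)y'_n+(1+o(1))T_n,$$
so $y'_n\to1/(2\alpha_*)$. Consequently $W_{n+1}/W_n=1+(2\alpha_*+o(1))T_n$ and $\ln W_n\sim2\alpha_*\tau_n$. With $\Lambda_n=\sqrt{2W_n\ln\ln W_n}$, this gives
$$\Pi_n\Lambda_n\sim\sqrt{T_n\ln\tau_n/\alpha_*}.\tag{10}$$

For $\theta>1$, let $n_i$ be the first index with $W_n\ge\theta^i$. Then $W_{n_i}\sim\theta^i$. By (F1),
$$\Pr\Big(\max_{n\le n_{i+1}}M_n\ge\sigma\sqrt{2\theta W_{n_{i+1}}\ln i}\Big)\le i^{-\theta}.$$
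Hence $\limsup M_n/\Lambda_n\le\sigma\theta$ a.s. Let $\theta\downarrow1$ and use (10).

**Sharpness.** Fix $s\in(0,\sigma)$, and define $X_n$ and $M_n$ as above with $D_{n+1}=sT_n\zeta_{n+1}$. The increments $M_{n_{i+1}}-M_{n_i}$ are independent, with variances $s_i^2\sim s^2(1-1/\theta)W_{n_{i+1}}$. Their summands are $O(s_i\sqrt{T_{n_i}})$, and $T_{n_i}\ln i\to0$.

By (F4) with $\eta=1/\theta$, for large $i$ the $i$-th increment exceeds $s_i\sqrt{2\ln i/(1+1/\theta)}$ with probability at least $1/i$. This happens infinitely often. Combining this with the upper bound for $-M_n$ gives
$$\limsup M_n/\Lambda_n\ge s\sqrt{(\theta-1)/(\theta+1)}-s/\sqrt\theta.$$
Letting $\theta\to\infty$ shows that $\limsup X_n/\sqrt{T_n\ln\tau_n}=s/\sqrt{\alpha_*}$.

Now choose $\epsilon>0$ with $2\epsilon\le b$ and $s+2\alpha\epsilon\le\sigma$. Set $v_n=0$ up to an index beyond $n_*$ after which $sT_n\le\epsilon$. Thereafter set
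$$v_{n+1}=(1-\alpha T_n)v_n+sT_n\zeta_{n+1}\mathbf 1\{|v_n|\le\epsilon\}.$$
Then $|v_n|\le2\epsilon$, and both processes $b\pm v_n$ satisfy the hypotheses of the theorem with $\beta=0$. So $v_n\to0$, and the indicator is eventually $1$. It follows that $v_n-X_n=O(\Pi_n)=o(\sqrt{T_n})$. The process $b+v_n$ thus attains $s/\sqrt{\alpha_*}$, and $s<\sigma$ was arbitrary. ∎

### B.2 Proof of Theorem 7 and Corollary 8

The constants in this subsection do not depend on $m$, $n$, $p$ or $\delta$.

**Lemma 13.** *Let $p\ge2$ and $n\ge1$. If $\nu=1$, then $\|u_n\|_p\le K\Psi(n,p)$. If $\nu<1$, there is $c_1>0$ such that $\|u_n\|_p\le K\sqrt{pT_n}$ whenever $pT_n\le c_1$.*

*Proof.* Here let $D_{k+1}=z_{k+1}-\mathbb E_kz_{k+1}$, so that $|D_{k+1}|\le2BT_k(1+z_k)$. For a starting time $m\ge n_*$, set $X_m=u_m$, $e_m=0$ and
$$X_{k+1}=(1-\alpha T_k)X_k+\beta T_k^2z_k+D_{k+1},\qquad e_{k+1}=(1-\alpha T_k)e_k+\beta T_k^{3/2}.\tag{11}$$
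By induction, $z_k-b\le X_k+e_k$ and $0\le e_k\le\beta\sqrt{T_m}/\alpha$. With $\phi_k=\|X_k\|_p$, it follows that $\|u_k\|_p\le\phi_k+e_k$ and $\|1+z_k\|_p\le K(1+\phi_k)$. By (F3),
$$\begin{aligned}\phi_{k+1}^2&\le\big[(1-\alpha T_k)\phi_k+KT_k^2(1+\phi_k)\big]^2+KpT_k^2(1+\phi_k)^2\\&\le(1-2\alpha T_k+K_1pT_k^2)\phi_k^2+K_1pT_k^2.\end{aligned}\tag{12}$$
We use the pathwise bound up to time $m$, and (12) afterwards.

**When $\nu=1$.** Take $m=\max(n_*,\lceil p\rceil)$. For $n\le m$, we have $u_n\le Kp^\chi\le K\Psi(n,p)$.

Let $n>m$. Since $p\sum_{k\ge m}T_k^2\le K$, the product of the factors in (12) from time $k\ge m$ to time $n$ is at most $K(k/n)^{2a}$. Hence
$$\phi_n^2\le Kp^{2\chi}(p/n)^{2a}+Kp\,n^{-2a}\sum_{k=m}^{n-1}k^{2a-2},\qquad e_n\le Kn^{-a}\sum_{k=m}^{n-1}k^{a-3/2}.$$
For $a>1/2$, the two terms containing sums are at most $Kp/n$ and $Kn^{-1/2}$. For $a<1/2$, they are at most $K(p/n)^{2a}$ and $Kn^{-a}$. In both cases $\phi_n+e_n\le K\Psi(n,p)$.

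**When $\nu<1$.** Take $m=\lceil\theta n\rceil$, where $\theta>0$ satisfies $(2B+\alpha)\theta^{1-\nu}<\alpha/2$. Then $\tau_m/\tau_n\to\theta^{1-\nu}$. For large $n$,
$$m\ge n_*,\qquad T_m\le KT_n,\qquad2B\tau_m-\alpha(\tau_n-\tau_m)\le-\alpha\tau_n/2.$$
Choose $c_1$ so small that $pT_n\le c_1$ forces $n$ to be this large and forces $K_1pT_m\le\alpha$. Then (12) gives $\phi_{k+1}^2\le(1-\alpha T_k)\phi_k^2+K_1pT_mT_k$ for $k\ge m$. With (3),
$$\phi_n^2\le Ke^{-\alpha\tau_n/2}+K_1pT_m/\alpha\le KpT_n.$$
Also $e_n\le K\sqrt{T_n}$. ∎

*Proof of Theorem 7.* Let $I_j$ have first element $m\ge n_*$. On $I_j$, the ratios $n/m$ and $T_m/T_n$ are bounded uniformly in $j$, and $\sum_{I_j}T_k^2\le2T_m$. Starting (11) at $m$ gives
$$X_n=\Pi_{m,n}\Big(u_m+\sum_{k=m}^{n-1}\frac{\beta T_k^2z_k+D_{k+1}}{\Pi_{m,k+1}}\Big),$$
where all the products lie in $[e^{-4\alpha},1]$ for $n\in I_j$. Put $u_j^*=\max_{I_j}u_n$ and $\Phi=\max_{I_j}\|u_n\|_p$. Doob's $L^p$ inequality and (F3) yield
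$$\|u_j^*\|_p\le\Phi+K\sqrt{pT_m}\,(1+\Phi).$$

If $\nu<1$ and $pT_m\le c_1$, Lemma 13 now gives $\|u_j^*\|_p\le K\sqrt{pT_m}$. If $\nu=1$ and $p\le m$, it gives $\|u_j^*\|_p\le K\Psi(m,p)$. The latter bound also holds for $p>m$, because $u_j^*\le Km^\chi$.

Let $L_j=\ln(1/\delta)+2\ln(j+3)\ge2$. By Markov's inequality,
$$\Pr\big(u_j^*>e^{L_j/p}\|u_j^*\|_p\big)\le\delta(j+3)^{-2}.$$
For $\nu=1$, take $p=L_j$. For $\nu<1$, take $p=\min(L_j,c_1/T_m)$, so that $L_j/p\le1+T_mL_j/c_1$. Since $j\le\tau_n$ on $I_j$, a union bound proves the theorem on all these blocks. The finitely many blocks with $m<n_*$ or $c_1/T_m<2$ are covered by (3) after enlarging $K$. ∎

*Proof of Corollary 8.* Part (a) follows from Lemma 13, with $a=\alpha C$ when $\nu=1$.

For (b), put $L=\ln(1/\delta)$. If $n\ge L$, then $T_nL\le CL^{1-\nu}$, and $T_n\ln(\tau_n+3)$ is bounded. Theorem 7 then bounds the ratio by $K\sqrt{L+2}\,\exp(KL^{1-\nu})$, and the square root is absorbed by enlarging $K$. If $n<L$, then (3) bounds the ratio by $K\exp(Kn^{1-\nu})\le K\exp(KL^{1-\nu})$. ∎

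### B.3 Proof of Theorem 9

Let $s=\min(\xi,B/2)$. We construct two processes $z_k=b+v_k$ with $v_0=1$. Both satisfy
$$\mathbb E_kv_{k+1}=(1-\alpha T_k)v_k,\qquad v_k\ge-s/\alpha,\qquad|v_{k+1}-v_k|\le T_k(Bv_k^++2s).$$
These relations imply $z_k\ge0$, (1) and (G).

**Additive noise.** Let $v_k$ follow (2) from time $0$. Then
$$v_n\ge\sum_{k<n}sT_k\Pi_{k+1,n}\zeta_{k+1}.$$
Let $N=\lceil n^\nu/2\rceil$. The last $N$ steps before time $n$ have bounded sum, so the last $N$ coefficients are at least $cT_n$.

Put $\ell=\min(N,\lfloor L/3\rfloor)$. Divide all the indices into $\ell$ groups, each containing at least $N/(2\ell)$ of the last $N$. The sum over a group is symmetric, and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it is at least half its standard deviation with probability at least $3/32>e^{-3}$. By independence, with probability at least $e^{-L}$,
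$$v_n\ge cT_n\sqrt{N\ell}\ge c\min\big(1,\sqrt{T_nL}\big).\tag{13}$$

**Multiplicative noise.** Let $q=(1-\alpha/B)/2$ and $\ell=\lfloor L/(1+\ln(1/q))\rfloor\le n$. Let $A=[0,\ell)$ if $\nu=1$, and $A=[n-\ell,n)$ if $\nu<1$.

At a time $k\in A$ before which no minus sign has been drawn, set $v_{k+1}=v_k\pm T_k(Bv_k+s)$. At such a time $v_k>0$, and we give the plus sign probability
$$\frac12\Big(1-\frac{\alpha v_k}{Bv_k+s}\Big)\ge q.$$
At all other times set $v_{k+1}=(1-\alpha T_k)v_k$. With probability at least $q^\ell\ge e^{-L}$, all signs are positive. We work on this event, and note that $\ell+1\ge cL$.

If $\nu=1$, then
$$v_n\ge\Pi_{\ell,n}\prod_{k<\ell}(1+BT_k)\ge c\,L^{BC}(L/n)^{\alpha C}.$$
The right side of (13) is at least $c\sqrt{L/n}$, so the better of the two processes proves the claim.

If $\nu<1$, each move in $A$ multiplies $Bv_k+s$ by $1+BT_k\ge e^{BT_n/2}$. Hence
$$v_n\ge(s/B)\big(e^{BT_n\ell/2}-1\big).$$
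For a small fixed $\kappa>0$, this exceeds $c\Psi(n,L)$ once $T_nL$ is larger than a constant. For bounded $T_nL$, use (13). ∎

## Appendix C. Proof of Section 5

### C.1 Proof of Theorem 10

By (4), $|g(w,y)|\le K\|w\|(1+\|w\|)$. Choose $K_2$ so that $G(w,y)=g(w,y)+K_2(1+\|w\|^2)\ge1$, and set
$$Z_t=V(w_t)+T_tG(w_t,Y_t).$$
Then $V(w_t)+T_t\le Z_t\le K(1+\|w_t\|^2)$. Let
$$\Gamma_{t+1}=\langle\nabla V(w_t),H_{t+1}\rangle+g(w_t,Y_{t+1})-g(w_t,Y_t).$$
Since $\nabla V(0)=0$, we have $|\Gamma_{t+1}|\le K\|w_t\|(1+\|w_t\|)$. Assumption 5.1 and (4) give
$$Z_{t+1}-Z_t=T_t\Gamma_{t+1}-(T_t-T_{t+1})G(w_t,Y_{t+1})+O\big(T_t^2(1+Z_t)\big),\tag{14}$$
with a deterministic implied constant. In particular, $Z_t$ satisfies (G). The middle term of (14) is non-positive, so (5) gives
$$\mathbb E_tZ_{t+1}\le(1-\alpha T_t)Z_t+\alpha R^2T_t+KT_t^2(1+Z_t).\tag{15}$$
This implies (1) with $b=R^2$. Part (a) follows from Theorem 3 and Proposition 4.

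**When $R>0$.** We have $\Delta_t\le(Z_t-R^2)^+/R$. Parts (b) and (c) follow by applying Section 4 to $Z_t$.

**When $R=0$.** Put $z_t=\sqrt{Z_t}$, so that $z_t\ge\max(\Delta_t,\sqrt{T_t})$. Under LR, $T_t-T_{t+1}=O(T_t^2)$. Also $T_t(1+z_t)\le2z_t$. Hence (14) gives $|Z_{t+1}-Z_t|\le KT_tz_t(1+z_t)$. Since $|z_{t+1}-z_t|\le|Z_{t+1}-Z_t|/z_t$, the process $z_t$ satisfies (G).

By concavity, $z_{t+1}\le z_t+(Z_{t+1}-Z_t)/(2z_t)$. With (15) and $z_t\ge\sqrt{T_t}$, this gives
$$\mathbb E_tz_{t+1}\le(1-\alpha T_t/2)z_t+K(T_t^{3/2}+T_t^2z_t).$$
This is (1) with $\xi=0$ and with $\alpha/2$ in place of $\alpha$. Apply Section 4 to $z_t$. The claim about $\chi$ follows from $z_t\le K(1+\|w_t\|)$. ∎

### C.2 Proof of Proposition 11

Fix a probability vector $\upsilon$. Let $P$ be irreducible with stationary law $\mu$. The matrix $I-P+\mathbf 1\upsilon^\top$ is invertible. Indeed, if it annihilates $v$, then multiplying by $\mu^\top$ gives $\upsilon^\top v=0$. So $v=Pv$ is constant, and hence zero.

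Let $Q_w=(I-P_w+\mathbf 1\upsilon^\top)^{-1}$. The closure of $\{P_w\}$ is compact, so $Q_w$ is uniformly bounded. Moreover,
$$Q_w-Q_{w'}=Q_w(P_w-P_{w'})Q_{w'}.$$

Set $\varphi_w(y)=\langle\nabla V(w),H(w,y)\rangle$ and $g(w,\cdot)=(Q_w-I)\varphi_w$. The function $\varphi$ vanishes at $w=0$, satisfies (4), and is bounded by $K(1+\|w\|)^2$. The assumption on $P_w-P_{w'}$ then shows that $g$ satisfies (4).

Multiplying $(I-P_w+\mathbf 1\upsilon^\top)Q_w\varphi_w=\varphi_w$ by the stationary law of $P_w$ gives $\upsilon^\top Q_w\varphi_w=\langle\nabla V(w),h(w)\rangle$. Therefore
$$P_w\big(\varphi_w+g(w,\cdot)\big)-g(w,\cdot)=\varphi_w-(I-P_w)Q_w\varphi_w=\langle\nabla V(w),h(w)\rangle\mathbf 1.$$
Since $\mathbb E_t\Xi_{t+1}=0$, this proves (5). ∎
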